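# Beyond the Rate: A Phase Transition in the Optimal Matrix Factorization Error for Multi-Epoch Differentially Private SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

The accuracy of private training with correlated noise depends on a factorization of the optimizer's workload matrix. For $k$ epochs with separation $b$ and $n=kb$ steps, the smallest factorization error is known to be $\Theta(k+\sqrt k\log n)$. We determine its first two terms, with exact constants, and find that the second term changes form at $k=b^2$. For plain SGD and $b\ge2$, the optimal error is

$$
\frac{2k}{3}+(1+o(1))\cdot\begin{cases}\dfrac{\sqrt k}{2\pi}\log\dfrac{b^2}{k}&\text{as }k/b^2\to0,\\[3mm] \dfrac{(b-1)^2}{2\pi^2b}\log^2\dfrac{k}{b^2}&\text{as }k/b^2\to\infty.\end{cases}
$$

We prove a version that is uniform in the weight decay, provided the optimizer remembers at least one epoch. Below the transition, $b$ bands suffice to attain both terms. Above it, we attain them with a new factorization and determine the order of the excess error for every bandwidth $p\ge b$.

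## 1 Introduction

Models trained on personal data can reveal that data, and *Differential Privacy* (DP) is the usual way to limit this risk. DP requires noise in every gradient step. The *Matrix Factorization Mechanism* correlates this noise over time, so that much of it cancels in the model (Denisov et al., 2022; Fichtenberger et al., 2023). Since training passes over the data repeatedly, the mechanism must protect several participations of each example (Choquette-Choo et al., 2023a,b; Kalinin & Lampert, 2024).

The closest earlier work is Kalinin et al. (2025). Their Banded Inverse Square Root (BISR) factorization and their lower bound show that the optimal error is $\Theta_\beta(k+\sqrt k\log n)$ without weight decay and $\Theta_{\alpha,\beta}(\sqrt k)$ with it. They leave the constants open. Later work treats learning rate schedules (Kalinin & Andersson, 2025) and small memory (Kalinin et al., 2026a,b). Constants are known for a single participation (Henzinger et al., 2026), for full batches, $b=1$ (Kalinin et al., 2026a), and for fixed $k,b$ on an unbounded stream (Andersson et al., 2026).

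In this work we find a two-term expansion of the optimum. The guiding observation is that an example which participates almost $k$ times must do so almost periodically: each change of its position within the epoch uses up time that it cannot recover. When $k\ll b^2$, many such changes are affordable. When $k\gg b^2$, they must be rare, and a factorization can exploit this. The term $\sqrt k\log n$ of the known rate is then absent altogether. For fixed $b$, the true second term has order $\log^2n$.

Our contributions are:

1. We prove a **two-term lower bound** for all factorizations, with explicit dependence on the weight decay (Theorem 1).
2. We introduce the **offset-tracking factorization** and prove **upper bounds that match both terms**, constants included, on each side of the transition (Theorem 2).
3. Above the transition, we determine the **trade-off between bandwidth and excess error** up to absolute constants (Theorem 3).

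## 2 Background

### 2.1 Matrix Factorization (MF)

Given a public workload $A=BC\in\mathbb R^{n\times n}$ and private gradients $G\in\mathbb R^{n\times d}$, the mechanism releases $B(CG+Z)$ for Gaussian $Z$. Call $x\in\mathbb R^{n\times d}$ *admissible* if its rows have norm at most one and its nonzero rows are at least $b$ steps apart. These are the possible contributions of one example under $b$-min-separation. The sensitivity and the error are

$$
\operatorname{sens}(C)=\sup_{x\text{ admissible}}\|Cx\|_F,\qquad \mathcal E(B,C)=\frac{\|B\|_F\operatorname{sens}(C)}{\sqrt n}.
$$

We take $n=kb$ and $b\ge2$, so an example participates at most $k$ times. All results hold in every dimension $d\ge1$. Logarithms are natural, and the constants in $O$, $\Omega$ and $\asymp$ are absolute.

**Private SGD.** With weight decay $0<\alpha\le1$ and momentum $0\le\beta<\alpha$, the workload $A_{\alpha,\beta}$ is lower triangular Toeplitz, with $j$-th subdiagonal $(\alpha^{j+1}-\beta^{j+1})/(\alpha-\beta)$. We write $A=A_{\alpha,0}$ and return to momentum in Corollary 2. Put

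$$
h=\|Ae_1\|^2,\quad \kappa=\frac hb,\quad L=\frac1{b\sqrt n}\sum_{t=1}^n\|Ae_t\|,\quad \omega=\frac1{\sqrt n}\sum_{t=1}^n\frac1{\|Ae_t\|},\quad \Lambda=1+\Big|\log\frac{\kappa}{b^2}\Big|.
$$

Here $h\asymp\min\{n,1/(1-\alpha)\}$ is the number of steps that the optimizer remembers, and $\kappa$ is the corresponding number of epochs. **We assume $\kappa\ge1$ throughout.** We have $L\asymp\sqrt{k\kappa}$ and $\omega\asymp\sqrt{k/\kappa}$. For $\alpha=1$,

$$
\kappa=k,\qquad L=\tfrac23k+O(1),\qquad\omega=2+O(n^{-1/2}).\tag{1}
$$

### 2.2 Privacy Guarantees

Noise of standard deviation $\sigma_{\varepsilon,\delta}\operatorname{sens}(C)$ gives $(\varepsilon,\delta)$-DP, where $\sigma_{\varepsilon,\delta}$ is the multiplier of the Gaussian mechanism. This remains true for adaptively chosen gradients (Denisov et al., 2022, Theorem 2.1). Factorizations can therefore be compared through $\mathcal E$ alone.

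**Optimal factorization.** Let $\mathcal E^*$ be the infimum of $\mathcal E(B,C)$ over all real factorizations of $A$, of any inner dimension. Let $\mathcal E_p^*$ be the infimum over square, lower triangular $C$ with $p$ bands. All our upper bounds use square, lower triangular factors.

## 3 Offset-Tracking Factorization

We begin with the lower bound, then define the factorization and bound its error. Complete proofs are in the appendix.

**Theorem 1 (Two-Term Lower Bound).** *Every factorization $A=BC$ satisfies*

$$
\mathcal E(B,C)\ge L+\begin{cases}\dfrac{\sqrt k}{2\pi}\Lambda-O\big(\sqrt k\log(2+\Lambda/\sqrt\kappa)\big)&\text{if }\kappa\le b^2,\\[3mm] \dfrac{(b-1)^2}{4\pi^2b}\,\omega\Lambda^2-O(b\omega\Lambda^{3/2})&\text{if }\kappa\ge b^2.\end{cases}
$$

*Proof sketch.* We test $C$ on a random admissible stream, which bounds the error from below by a nuclear norm. Slowly changing signs contribute $L$. Random delays contribute the second term in an orthogonal subspace, so the two terms add.

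Nuclear norm bounds go back to Li & Miklau (2013), duality over participation patterns appears in Choquette-Choo et al. (2023a), and Kalinin et al. (2025) use random subsets of periodic patterns. Our delayed patterns resemble the $b$-min-sep sampler that Dong & Ganesh (2026) use for amplification.

For the construction, let $S_u(a)=\sum_{t\le(u-1)b+a+1}x_t$ be the prefix sum at *offset* $a\in\{0,\dots,b-1\}$ of epoch $u$, with $S_0=0$. For a function $f$ of the offset, let $\bar f$ be its mean, and put

$$
|f|^2=\frac1b\sum_a\|f(a)\|^2,\qquad \hat f(j)=\frac1b\sum_af(a)\zeta^{ja},\qquad H(f)=\sum_{j=1}^{b-1}\lambda_j^{3/2}\|\hat f(j)\|^2,
$$

where $\zeta=e^{-2\pi\mathrm i/b}$ and $\lambda_j=|1-\zeta^j|$. The function $W_u=S_u-S_{u-1}$ lists the sums over windows of $b$ steps. The function $\phi_u=S_u-\bar S_u$ depends only on epoch $u$, and reflects the offset at which an example participates in it.

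Suppose $k=mK$ with $m\le\kappa$, and form $K$ groups of $m$ consecutive epochs. With $\tau=\alpha^{mb}$, and with $u$ ranging over group $i$, set

$$
V_i=\frac1m\sum_u\bar W_u,\qquad Y_i=\sum_u|W_u-V_i|^2,\qquad\Phi_i=\phi_{im},\qquad w_i=\Big(\frac1K\sum_{s=0}^{K-i}\tau^{2s}\Big)^{1/2}.
$$

The weights $w_i$ extend those that Kalinin et al. (2026a) proved optimal for $b=1$. A *graph form* is a quadratic form

$$
N(f)=\sum_{0\le i<i'\le K}\nu_{ii'}\|f_i-f_{i'}\|^2,\qquad f_0=0,\quad\nu_{ii'}\ge0,
$$

that satisfies the cut condition $N(\mathbf 1_{\ge s})=\sum_{i<s\le i'}\nu_{ii'}\le w_s$ for $1\le s\le K$. When the $f_i$ are functions of the offset, we use the norm $|\cdot|$. We identify $N$ with its $K\times K$ matrix. Vertex $i\ge1$ has degree at most $2w_i$, so $N(f)\le\delta^2\sum_iw_i\|f_i\|^2$ holds for some $\delta\le2$.

**Definition 1 (Offset-Tracking Factorization).** *Given $m$, $N$, $\delta$ as above and $\eta>0$, put*

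$$
c_m=\frac{b-1}{b(2-1/m)},\qquad\Gamma=\frac{(\sqrt{c_m}+\delta)^2}{1-1/(2m)}+\frac2m,
$$

$$
Q(x)=\underbrace{m\sum_iw_i\|V_i\|^2-\frac m8N(V)}_{Q_1}+\underbrace{\frac1\Gamma\Big(N(\Phi)+\eta\sum_iH(\Phi_i)\Big)}_{Q_2}+\underbrace{\frac1{2m}\sum_iw_iY_i}_{Q_3}.
$$

*Let $C$ be lower triangular with $\|Cx\|_F^2=Q(x)$, and let $B=AC^{-1}$. For $\alpha<1$, we first add to $Q$ the multiple of $\|x\|_F^2$ given by Lemma 4.*

Each of the three forms is positive semidefinite. The term $N(\Phi)$ measures changes of offset and adds nothing to the sensitivity bound, because an example that makes it large loses at least as much in $Q_1$.

**Theorem 2 (Two-Term Upper Bound).** *If $\kappa\le b^2$, there is a factorization with $b$-banded $C$ and*

$$
\mathcal E(B,C)\le L+\frac{\sqrt k}{2\pi}\Lambda+O(\sqrt k).
$$

*If $\kappa\ge b^2$, there is a factorization with*

$$
\mathcal E(B,C)\le L+\frac{(b-1)^2}{4\pi^2b}\,\omega\Lambda^2+O(b\omega\Lambda^{3/2}).
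$$

*Proof sketch.* In the first case, we use the square root factorization inside cells of about $b/\sqrt\kappa$ steps, and window sums across cells. In the second case, we use Definition 1, where $N$ applies a damped square root to the increments $\Phi_i-\Phi_{i-1}$.

In each regime, Theorems 1 and 2 determine $\mathcal E^*-L$ up to a factor $1+o(1)$ as $\Lambda\to\infty$, uniformly in all other parameters. With (1), they give the following.

**Corollary 1 (Optimal Error for Plain SGD).** *For $\alpha=1$ and $\Lambda=1+|\log(k/b^2)|$,*

$$
\mathcal E^*=\frac{2k}3+\begin{cases}\dfrac{\sqrt k}{2\pi}\Lambda+O\big(\sqrt k\log(2+\Lambda/\sqrt k)\big)&\text{if }k\le b^2,\\[3mm] \dfrac{(b-1)^2}{2\pi^2b}\Lambda^2+O(b\Lambda^{3/2})&\text{if }k\ge b^2.\end{cases}
$$

**Corollary 2 (Momentum and Weight Decay).** *If $\kappa\ge\log^2b$, the optimal error for $A_{\alpha,\beta}$ is*

$$
\frac{\alpha}{\alpha-\beta}\left[L+\frac{\sqrt k}{2\pi}\max\Big\{0,\log\frac{b^2}\kappa\Big\}+O\Big(\sqrt{\frac{k}{1-\beta}}\Big)\right].
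$$

## 4 From Offset Tracking to Banded Factorizations

Below the transition, $b$ bands attain both terms. Offset tracking compares distant epochs, so it needs a wider band. The next theorem quantifies the loss when the band is restricted.

**Theorem 3 (Bandwidth Trade-off).** *There is an absolute constant $C_0$ such that, for $\kappa\ge C_0b^2$ and $b\le p\le n$,*

$$
\mathcal E_p^*-L\asymp\omega\left(b\Lambda^2+\Big(\frac{hb}p\Big)^{1/3}\right).
$$

*Proof sketch.* For the upper bound, we use Definition 1 with a graph of short edges. For the lower bound, note that a banded $C$ sees only the short-range second moments of the test stream. We replace the long-range moments by ones with a larger nuclear norm.

For $\alpha=1$ and fixed $b$, the excess over $2k/3$ is thus of order $n^{1/3}$ with $b$ bands, against $\log^2n$ without restriction. A bandwidth of order $n/\log^6n$ is necessary and sufficient to reach the latter order. The optimality of $b$ bands, conjectured by Kalinin et al. (2025), therefore holds to second order well below the transition and fails at that order well above it.

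## 5 Discussion

The second term of the optimal error is governed by the ratio $\kappa/b^2$. Without weight decay the transition is at $k=n^{2/3}$. For long runs with weight decay it is at $1-\alpha\asymp b^{-3}$.

Several cases remain open. For $\kappa\asymp b^2$ we obtain $\mathcal E^*=L+O(\sqrt k)$, without the constant. With momentum, the second term above the transition is absorbed by the remainder in Corollary 2. We do not treat $\kappa<1$ or amplification by subsampling. The results are asymptotic statements about the error, and we make no claim about model accuracy or running time.

## References

- J. D. Andersson, P. Arkhipov, B. Jacobsen, N. Kalinin, L. Wurzinger. Continual counting on unbounded streams with user-level differential privacy. arXiv:2612.25604, 2026.
- T.-H. H. Chan, E. Shi, D. Song. Private and continual release of statistics. *ACM TISSEC*, 2011.
- C. A. Choquette-Choo, H. B. McMahan, K. Rush, A. Thakurta. Multi-epoch matrix factorization mechanisms for private machine learning. *ICML*, 2023a.
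- C. A. Choquette-Choo et al. (Amplified) banded matrix factorization: A unified approach to private training. *NeurIPS*, 2023b.
- C. A. Choquette-Choo et al. Correlated noise provably beats independent noise for differentially private learning. *ICLR*, 2024.
- S. Denisov, H. B. McMahan, K. Rush, A. Smith, A. Thakurta. Improved differential privacy for SGD via optimal private linear operators on adaptive streams. *NeurIPS*, 2022.
- A. Dong, A. Ganesh. Privacy amplification for BandMF via $b$-min-sep subsampling. arXiv:2602.09338, 2026.
- C. Dwork, M. Naor, T. Pitassi, G. Rothblum. Differential privacy under continual observation. *STOC*, 2010.
- H. Fichtenberger, M. Henzinger, J. Upadhyay. Constant matters: Fine-grained error bound on differentially private continual observation. *ICML*, 2023.
- M. Henzinger, N. Kalinin, J. Upadhyay, S. Upadhyay. Tight bound on differentially private continual counting. arXiv:2612.44794, 2026.
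- N. P. Kalinin, J. D. Andersson. Learning rate scheduling with matrix factorization for private training. arXiv:2511.17994, 2025.
- N. P. Kalinin, C. H. Lampert. Banded square root matrix factorization for differentially private model training. *NeurIPS*, 2024.
- N. P. Kalinin, R. McKenna, J. Upadhyay, C. H. Lampert. Back to square roots: An optimal bound on the matrix factorization error for multi-epoch differentially private SGD. arXiv:2505.12128, 2025.
- N. P. Kalinin, R. McKenna, R. Pagh, C. H. Lampert. DP-λCGD: Efficient noise correlation for differentially private model training. arXiv:2601.22334, 2026a.
- N. P. Kalinin, A. Rehn, J. D. Andersson, A. Honkela, C. H. Lampert. Beyond square roots: A memory-efficient explicit factorization for multi-epoch private learning. arXiv:2605.18379, 2026b.
- C. Li, G. Miklau. Optimal error of query sets under the differentially-private matrix mechanism. *ICDT*, 2013.
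- H. L. Montgomery, R. C. Vaughan. Hilbert's inequality. *J. London Math. Soc.*, 1974.

## Key Inequalities and Relationships

**(K1) Geometric sums.** We have $1-\alpha\le1/h$ and $\|Ae_t\|^2\asymp\min\{n-t+1,h\}$. Hence $\omega\asymp\sqrt{n/h}$, $L\asymp\kappa\omega$ and $\sqrt k\asymp\sqrt\kappa\,\omega$. Replacing $n$ by $n'\in[n/2,2n]$ changes $h$, $L$ and $\omega$ by factors $1+O(|n-n'|/n)$.

**(K2) Cell weights.** Cut $n=K\ell$ steps into cells of length $\ell$. Put $\tau=\alpha^\ell\ge1-\ell/h$ and $w_i^2=\frac1K\sum_{s=0}^{K-i}\tau^{2s}$. The $w_i$ decrease, and $\tau w_i\le\|Ae_t\|/\sqrt n\le w_i$ at the first step $t$ of cell $i$. Since the column norms decrease,

$$
\frac\ell b\sum_iw_i\ge L,\qquad\frac1K\sum_i\frac1{w_i}\le\omega,\qquad\tau\ell\sum_iw_i\le bL+\ell\sqrt{h/n}.
$$

If $h\ge\max\{\ell,2\}$, then $\tau\ge1/4$ and $\frac\ell b\sum_iw_i=L(1+O(\ell/h))$.

**(K3) Square root coefficients.** The coefficients $r_t$ of $(1-z)^{-1/2}$ satisfy $r_{t+1}/r_t=\frac{2t+1}{2t+2}$ and Wallis' bounds $\frac1{\pi(t+1)}\le r_t^2\le\frac1{\pi t}$. By Parseval's identity, for $0<\vartheta<1$,

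$$
\gamma(\vartheta):=\sum_tr_t^2\vartheta^{2t}=\frac1{2\pi}\int_0^{2\pi}\frac{ds}{|1-\vartheta e^{\mathrm is}|}=\frac1\pi\log\frac1{1-\vartheta}+O(1).
$$

**(K4) Sine sums.** Since $\lambda_j\ge4\min\{j,b-j\}/b$, both $\sum_j\lambda_j^{-1/2}$ and $\sum_j\lambda_j^{-3/4}$ are $O(b)$. Also

$$
\sum_{j=1}^{\ell-1}\frac1{2\sin(\pi j/\ell)}\ge\frac\ell{2\pi}\sum_{j=1}^{\ell-1}\Big(\frac1j+\frac1{\ell-j}-\frac2\ell\Big)\ge\frac\ell\pi(\log\ell-1).
$$

**(K5) Telescoping.** If $f_0=0$, telescoping $|f_s|^2$ and applying Cauchy–Schwarz gives

$$
|f_i|^2\le2\Big(\sum_{s\le i}|f_s-f_{s-1}|^2\Big)^{1/2}\Big(\sum_{s\le i}|f_s|^2\Big)^{1/2}.
$$

**(K6) Hilbert's inequality** (see Montgomery & Vaughan, 1974). The matrix with zero diagonal and off-diagonal entries $1/(\pi(i'-i))$ has operator norm at most one.

**(K7) Centered steps.** Let $\varphi_a=\mathbf 1_{\{a,\dots,b-1\}}-(1-a/b)$, so $\varphi_0=0$. Then $|\varphi_a-\varphi_{a'}|^2=\theta(1-\theta)\le1/4$, where $\theta=|a-a'|/b$. This is an increasing concave function of the circular distance $\min\{\theta,1-\theta\}$, so the *squared* distance satisfies the triangle inequality. Moreover $|\hat\varphi_a(j)|\le2/(b\lambda_j)$, so $H(\varphi_a)=O(1/b)$ by (K4).

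## A Proofs

### A.1 Lower bounds

Use cells as in (K2). Let $E$ be the $\ell\times\ell$ prefix-sum matrix and let $\Pi=I-\mathbf 1\mathbf 1^\top/\ell$. On vectors with mean zero, $\Pi E$ inverts the cyclic difference operator. It therefore multiplies the Fourier coefficient $j\ne0$ by a number of modulus $1/(2\sin(\pi j/\ell))$.

Define a symmetric matrix $T$ by $T_{ii'}=\tau^{i'-i}w_{i'}/w_i$ for $i\le i'$. Since $w_{s-1}^2=1/K+\tau^2w_s^2$,

$$
T_{ii'}=\prod_{i<s\le i'}T_{s-1,s},\qquad T_{s-1,s}^2=1-\frac1{Kw_{s-1}^2}.\tag{2}
$$

**Lemma 1 (Splitting the Nuclear Norm).** *Let $\ell\le b$. Let $U\in\{0,1\}^n$ be a random admissible vector with cells $U_1,\dots,U_K$, and let $\mu_i=\Pr(U_i\ne0)$. Let $M$ have blocks $T_{ii'}\operatorname{Cov}(\Pi EU_i,\Pi EU_{i'})$. Then every factorization $A=BC$ satisfies*

$$
\mathcal E(B,C)\ge\tau\Big(\sum_iw_i\mu_i-\omega+\frac{\operatorname{tr}M^{1/2}}{\sqrt n}\Big).
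$$

*If $C$ is $p$-banded, $M$ may instead be computed from any real random vector $U'$ with $\mathbb EU'=\mathbb EU$ and $\mathbb E\,U'(t)U'(t')=\mathbb E\,U(t)U(t')$ for $|t-t'|<p$.*

*Proof.* Let step $t$ have cell $i(t)$ and offset $a(t)\in\{0,\dots,\ell-1\}$. Put $D=\operatorname{diag}(\alpha^{a(t)})$. The matrix $\tilde A=D^{-1}AD$ has entries $\tau^{i(t)-i(t')}$ for $t\ge t'$. Its factors $\tilde B=D^{-1}B$ and $\tilde C=CD$ satisfy $\|\tilde B\|_F\le\|B\|_F/\tau$ and $\operatorname{sens}(\tilde C)\le\operatorname{sens}(C)$.

Multiply cell $i$ of $U$ by a sign $\sigma_i$. Choose the ratios $\sigma_s/\sigma_{s-1}$ independently of each other and of $U$, with means $T_{s-1,s}$. The resulting stream is admissible. By (2), its second moment matrix $\Sigma$ has blocks $T_{ii'}\mathbb E\,U_iU_{i'}^\top$, and

$$
\operatorname{sens}(\tilde C)^2\ge\operatorname{tr}(\tilde C^\top\tilde C\Sigma).
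$$

If $C$ is $p$-banded, replacing $U$ by $U'$ in $\Sigma$ does not change this trace.

Let $z_i(t)=\tau^{i(t)-i}/(\sqrt n\,w_i)$ for $i(t)\ge i$, and $z_i(t)=0$ otherwise. These vectors have Gram matrix $T$. We can write $\Sigma=FF^\top+GG^\top$, where row $t$ of $F$ is $\mathbb E[U(t)]\,z_{i(t)}^\top$, and $GG^\top$ has blocks $T_{ii'}\operatorname{Cov}(U_i,U_{i'})$. The latter matrix is positive semidefinite by the Schur product theorem. With $P$ the projection that averages each cell,

$$
\|\tilde B\|_F\operatorname{sens}(\tilde C)\ge\|\tilde B\|_F\,\|\tilde C[F\ \ G]\|_F\ge\|\tilde A[F\ \ G]\|_*\ge\|P\tilde AF\|_*+\|(I-P)\tilde AG\|_*.
$$

The last step uses that deleting off-diagonal blocks cannot increase the nuclear norm.

The matrix $(I-P)\tilde A$ is block diagonal with blocks $\Pi E$, so the last term equals $\operatorname{tr}M^{1/2}$. Since $Pz_i=z_i$, (K2) gives

$$
\|P\tilde AF\|_*\ge\operatorname{tr}(P\tilde AF)=\sqrt n\sum_t\mathbb E[U(t)]\Big(w_{i(t)}-\frac{a(t)}{nw_{i(t)}}\Big)\ge\sqrt n\Big(\sum_iw_i\mu_i-\omega\Big).\qquad\square
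$$

**Proof of Theorem 1 for $\kappa\le b^2$.** Take $\ell=\lceil b/(\sqrt\kappa+\Lambda)\rceil\le\lceil b/2\rceil$. Since $b=\sqrt\kappa\,e^{(\Lambda-1)/2}\ge(\sqrt\kappa+\Lambda)/3$, we have $\ell/b\le4/(\sqrt\kappa+\Lambda)$. Keep only the last $n'=\ell\lfloor n/\ell\rfloor$ rows of $B$ and columns of $C$. They factorize the workload of size $n'$ with error at most $\sqrt{n/n'}\,\mathcal E(B,C)$.

Let $c=\lceil(b-1)/\ell\rceil+1$, so $b\le c\ell\le b+2\ell$. Choose a uniform residue modulo $c$. In each cell with that residue, participate at an independent uniform offset. This pattern is admissible, and $\mu_i=1/c$.

Conditioning on the residue shows that $\operatorname{Cov}(U)$ dominates the block diagonal matrix with blocks $\Pi/(c\ell)$. Blockwise multiplication by $T$ preserves this order, so (K4) gives

$$
\frac{\operatorname{tr}M^{1/2}}{\sqrt{n'}}\ge\sqrt{\frac{n'}{c\ell}}\;\frac{\log\ell-1}\pi.
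$$

Lemma 1, (K1) and (K2) now yield

$$
\mathcal E(B,C)\ge\big(1-O(\ell/b)\big)\Big(L+\frac{\sqrt k}\pi\log\ell\Big)-O(\sqrt k).
$$

The second bracket is $O(\sqrt k(\sqrt\kappa+\Lambda))$, so the first factor costs only $O(\sqrt k)$. Finally, $\log\ell\ge(\Lambda-1)/2-\log(1+\Lambda/\sqrt\kappa)$. $\square$

In the rest of this subsection the cells are epochs, so $\ell=b$ and $K=k$.

**Lemma 2 (A Drifting Offset).** *Let $q_1,\dots,q_k\in[0,1/4]$. For $1\le j<b$, let $\Sigma_j$ be the symmetric matrix with entries $\prod_{i<s\le i'}\varrho_{j,s}$ for $i\le i'$, where $\varrho_{j,s}=T_{s-1,s}|1-q_s+q_s\zeta^j|$. Then*

$$
\mathcal E^*\ge\tau\Big(L-\omega-\frac1b\sum_iw_iq_i+\frac1{b\sqrt k}\sum_{j=1}^{b-1}\frac{\operatorname{tr}\Sigma_j^{1/2}}{\lambda_j}\Big).\tag{3}
$$

*Proof.* Take $a_0$ uniform in $\{0,\dots,b-1\}$ and $\xi_i\sim\operatorname{Bernoulli}(q_i)$, all independent. Put $a_i=(a_{i-1}+\xi_i)\bmod b$. In epoch $i$, participate at offset $a_i$, unless the offset has just wrapped from $b-1$ to $0$. This pattern is admissible, and $\mu_i=1-q_i/b$.

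Index the basis of $\mathbb R^b$ by offsets, and let $y_i=e_{a_i}-\mathbf 1/b$ and $\iota=(0,1,\dots,b-1)$. The number $(a_i-a_{i-1}-\xi_i)/b$ equals $-1$ at a wrap and $0$ otherwise. Hence

$$
U_i=\frac{\mathbf 1-\xi_ie_0}b+y_i+\frac{\langle\iota,y_i-y_{i-1}\rangle}b\,e_0,\qquad\mathbb E[y_i\mid\xi]=0.\tag{4}
$$

As $\Pi Ee_0=0$, the centered part of $\Pi EU_i$ is $\Pi Ey_i$.

In the unitary Fourier basis, $y_i$ has coordinates $\zeta^{ja_i}/\sqrt b$ for $j\ne0$. Different frequencies are uncorrelated because $a_0$ is uniform. Within one frequency,

$$
\mathbb E\,\zeta^{j(a_{i'}-a_i)}=\prod_{i<s\le i'}(1-q_s+q_s\zeta^j).
$$

Conjugation by a diagonal unitary matrix removes the phases of these products. So $M$ is unitarily equivalent to $0\oplus\bigoplus_j\Sigma_j/(b\lambda_j^2)$. Lemma 1 and (K2) give (3). $\square$

**Proof of Theorem 1 for $\kappa\ge b^2$.** Note that $(1-\tau)L=O(\omega)$. For bounded $\Lambda$, the claim follows from (3) with all $q_i=0$. We therefore assume that $\Lambda$ exceeds a large constant.

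Put $R=e^\Lambda=e\kappa/b^2\le\kappa$, $J=\lfloor R/\Lambda^4\rfloor$ and $i_0=\lfloor k-\kappa/\Lambda\rfloor$. Choose

$$
\sqrt{q_i}=\frac{(b-1)\Lambda}{2\pi\sqrt k\,w_i}\quad(i\le i_0),\qquad q_i=0\quad(i>i_0).
$$

We have $i_0+J\le k-\kappa/(2\Lambda)$. By (K1) and (K2), $kw_i^2=\Omega(\kappa/\Lambda)$ for $i\le i_0+J$. Thus $q_i=O(\Lambda^3/R)$, which is at most $1/4$. By (2), $\varrho_{j,s}\ge1-O(\Lambda^3/R)$ for $2\le s\le i_0+J$.

The matrix $\Sigma_j$ is the covariance of a first-order autoregression. Setting $\varrho_{j,1}=0$, we have $\Sigma_j=GG^\top$ for the nonnegative lower triangular matrix

$$
G_{i'i}=\sqrt{1-\varrho_{j,i}^2}\prod_{i<s\le i'}\varrho_{j,s}.
$$

The identity $|1-q+q\zeta^j|^2=1-q(1-q)\lambda_j^2$ then gives $G_{i'i}\ge(1-O(1/\Lambda))\lambda_j\sqrt{q_i}$ for $i\le i_0$ and $i<i'\le i+J$. By (K6),

$$
\operatorname{tr}\Sigma_j^{1/2}=\|G\|_*\ge\sum_{i<i'}\frac{G_{i'i}}{\pi(i'-i)}\ge\frac{\Lambda-O(\log\Lambda)}\pi\,\lambda_j\sum_i\sqrt{q_i}.
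$$

The loss term in (3) is

$$
\Xi:=\frac1b\sum_iw_iq_i=\frac{(b-1)^2\Lambda^2}{4\pi^2b}\cdot\frac1k\sum_{i\le i_0}\frac1{w_i},
$$

and the last term in (3) is at least $(2-O(\Lambda^{-1}\log\Lambda))\,\Xi$. Finally, (K1) and (K2) give

$$
\omega\ge\frac1k\sum_{i\le i_0}\frac1{w_i}\ge\frac\tau{\sqrt n}\sum_{t\le(i_0-1)b}\frac1{\|Ae_t\|}\ge\omega\big(1-O(\Lambda^{-1/2})\big),
$$

because only $O(h/\Lambda)$ final steps are omitted. Substituting into (3) proves the claim. $\square$

**Proof of the lower bound in Theorem 3.** Take the pattern of Lemma 2 with all $q_i=q$. Write $|1-q+q\zeta^j|=e^{-\epsilon_j}$, so $\epsilon_j\ge q\lambda_j^2/4$. Let $R=\lceil p/b\rceil+1\le3p/b$, and define

$$
\psi(s)=\frac{s^2}R+s'\Big(1-\frac{s'}R\Big),\qquad s'=s\bmod R\in\{0,\dots,R-1\}.
$$

Then $\psi(s)=|s|$ for $|s|\le R$. By (K7) with $R$ in place of $b$, $\psi(i-i')$ is a squared Euclidean distance. Hence $e^{-\epsilon_j\psi(i-i')}$ is a Gaussian kernel, and is positive semidefinite.

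In the covariance of $(y_0,\dots,y_k)$, replace the modulus $e^{-\epsilon_j|i-i'|}$ at frequency $j$ by $e^{-\epsilon_j\psi(i-i')}$, and keep the phases. The result is positive semidefinite. It is real, since frequencies $j$ and $b-j$ remain conjugate. Let $y'$ be a centered Gaussian vector with this covariance, independent of $\xi$, and define $U'$ from $y'$ by (4).

Second moments of $U$ at distance less than $p$ involve $y$ only at lags up to $R$. So $U'$ is allowed in Lemma 1. Consequently (3) holds for $\mathcal E_p^*$, with $\Sigma_j$ replaced by $\Sigma_j'=(T_{ii'}e^{-\epsilon_j\psi(i-i')})_{i,i'}$.

This matrix has unit diagonal and row sums at most $\sum_{s\in\mathbb Z}e^{-\epsilon_js^2/R}=O(\sqrt{R/q}/\lambda_j)$. Since $\lambda_j\le2$,

$$
\operatorname{tr}(\Sigma_j')^{1/2}\ge\frac{k}{\|\Sigma_j'\|^{1/2}}=\Omega\big(k\lambda_j(q/R)^{1/4}\big).
$$

By (K1) and (K2),

$$
\frac{\mathcal E_p^*-L}\omega\ge\Omega\big(\sqrt\kappa\,(q/R)^{1/4}\big)-O(\kappa q/b)-O(1).
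$$

Choose $q=c\,(b^4/(\kappa^2R))^{1/3}$ for a small absolute constant $c$. The right side becomes $\Omega((hb/p)^{1/3})-O(1)$. For large $C_0$, Theorem 1 also bounds the left side below by $\Omega(b\Lambda^2)$. The two bounds together prove the claim. $\square$

### A.2 Upper bounds

Let $Q(x)=x^\top Xx$ be positive semidefinite on $\mathbb R^n$, and extend it to streams by summing over the $d$ coordinates. Call $Q$ *$p$-banded* if $X_{tt'}=0$ for $|t-t'|\ge p$. For a linear functional $F$, let $\operatorname{var}_Q(F)$ be the least $c$ with $F(x)^2\le c\,Q(x)$ on $\mathbb R^n$, or $\infty$ if there is none. This quantity is convex in $F$, and Cauchy–Schwarz gives

$$
\operatorname{var}_{Q+Q'}(F+F')\le\operatorname{var}_Q(F)+\operatorname{var}_{Q'}(F').\tag{5}
$$

For a workload $M$, define

$$
\operatorname{cost}_M(Q)=\frac12\sup_{x\text{ admissible}}Q(x)+\frac1{2n}\sum_t\operatorname{var}_Q\big((Mx)_t\big).
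$$

**Lemma 3 (Forms and Factorizations).**

1. *$\operatorname{cost}_{M+M'}(Q+Q')\le\operatorname{cost}_M(Q)+\operatorname{cost}_{M'}(Q')$.*
2. *If $M=BC$, some multiple of $\|Cx\|^2$ has cost at most $\mathcal E(B,C)$.*
3. *If $M$ is invertible and lower triangular, and $\operatorname{cost}_M(Q)<\infty$, there are lower triangular $B,C$ with $M=BC$, $\|Cx\|^2=Q(x)$ and $\mathcal E(B,C)\le\operatorname{cost}_M(Q)$. If $Q$ is $p$-banded, so is $C$.*

*Proof.* Part 1 follows from (5). For part 2, the form $s\|Cx\|^2$ has cost at most $\frac s2\operatorname{sens}(C)^2+\frac1{2sn}\|B\|_F^2$, and we optimize over $s$.

For part 3, finite cost forces $X$ to be positive definite. Cholesky decomposition in reversed order gives $X=C^\top C$ and preserves the band, as in Choquette-Choo et al. (2023b). Row $t$ of $B=MC^{-1}$ has squared norm $\operatorname{var}_Q((Mx)_t)$, and the AM–GM inequality gives the bound. $\square$

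We now use the notation of Section 3, so the cells of (K2) are groups and $\ell=mb$. Define a workload $\hat A$ as follows: for epoch $u$ in group $i$,

$$
(\hat Ax)_{u,a}=S_u(a)-m\sum_{s\le i}(1-\tau^{i-s})V_s.
$$

Put $F_i=m\sum_{s\le i}\tau^{i-s}V_s$ and $\theta=(im-u)/m$. Since $\bar S_{im}=m\sum_{s\le i}V_s$ and $F_i-mV_i=\tau F_{i-1}$,

$$
(\hat Ax)_{u,a}=\big[(1-\theta)F_i+\theta\tau F_{i-1}\big]+\Phi_i(a)-\sum_{u<u'\le im}\big(W_{u'}(a)-V_i\big).\tag{6}
$$

**Lemma 4 (Rounding the Weight Decay).** *Some multiple of $\|x\|^2$ has cost $O(m\sqrt b\,\omega)$ for $A-\hat A$.*

*Proof.* Let $x=e_{t'}$ with $t'$ in group $s$. Then $mV_s\in[0,1]$, $mV_{s+1}=1-mV_s$ if $s<K$, and all other $V_i$ vanish. So $\hat A$ is lower triangular, and $\hat A_{tt'}=1$ for $t\ge t'$ in group $s$. For $t$ in group $i>s$, we have $\tau^{i-s}\le\hat A_{tt'}\le\tau^{i-s-1}$.

By (K2), $|A_{tt'}-\hat A_{tt'}|=O(mb/h)\,A_{tt'}$. As $\|A\|_F^2\le nh$, the factorization $(A-\hat A)\cdot I$ has error $O(mb\sqrt{k/h})=O(m\sqrt b\,\omega)$. Apply Lemma 3(2). $\square$

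**Lemma 5 (Window Sums).** *Some $b$-banded form has cost at most $L+O(\omega(h^{1/3}+\sqrt b))$ for $A$.*

*Proof.* Take $m=1$ and

$$
Q=\sum_iw_i|W_i|^2+\eta\sum_iH(\phi_i).
$$

This form is $b$-banded. For admissible $x$ we have $|W_i|\le1$, and $\phi_i=\varphi_av$ for some $a$ and $\|v\|\le1$. By (K7), $Q(x)\le\sum_iw_i+O(k\eta/b)$.

We have $|W_i|^2=\|V_i\|^2+|\phi_i-\phi_{i-1}|^2$, and (6) reduces to $F_i+\phi_i(a)$. Under the form $\sum_iw_iV_i^2$, the functional $F_i$ has variance at most $\sum_{s\le i}\tau^{2(i-s)}/w_s$. The average of this over $i$ is $\sum_sw_s$.

The rest of $Q$ splits over the frequencies $j$ by Parseval's identity. By (K5) and the monotonicity of $w$,

$$
|\hat\phi_i(j)|^2\le\big(w_i\eta\lambda_j^{3/2}\big)^{-1/2}\sum_s\Big(w_s|\hat\phi_s(j)-\hat\phi_{s-1}(j)|^2+\eta\lambda_j^{3/2}|\hat\phi_s(j)|^2\Big).
$$

Since $\phi_i(a)=\sum_{j\ne0}\hat\phi_i(j)\zeta^{-ja}$, Cauchy–Schwarz and (K4) bound its variance by $O(b/\sqrt{\eta w_i})$. By (K2), the cost for $\hat A$ is at most

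$$
L+O\big(\omega+k\eta/b+b\sqrt{\omega/\eta}\big).
$$

For $\eta=(b^4\omega/k^2)^{1/3}$, the last two terms equal $(n\omega)^{1/3}\asymp\omega h^{1/3}$. Add the form from Lemma 4. $\square$

**Proof of Theorem 2 for $\kappa\le b^2$.** Let $\ell=\max\{1,\lfloor b/(2\sqrt\kappa)\rfloor\}$ and $b'=\lfloor b/\ell\rfloor$. Then $b'\ge2$ and $b'\asymp\sqrt\kappa$. Cut time into cells of length $\ell$, the last possibly shorter. Write $A=A_{\rm in}+A_{\rm out}$, where $A_{\rm in}$ consists of the diagonal blocks.

Factorize each block of $A_{\rm in}$ by its square root, which has diagonals $r_t\alpha^t$. Participations fall in distinct cells. By (K3), the error is at most

$$
\sqrt k\sum_{t<\ell}r_t^2\le\frac{\sqrt k}{2\pi}\Lambda+O(\sqrt k).
$$

For $A_{\rm out}$, pad the stream with zeros to $n'=b'\lceil n/(b'\ell)\rceil$ cells, so $n\le n'\ell<n+b$. Let $x'_i=\sum_a\alpha^{\ell-1-a}x_{i,a}$, where $x_{i,a}$ is the row at offset $a$ of cell $i$. If $x$ is admissible, then $x'$ is admissible for separation $b'$. Moreover $(A_{\rm out}x)_{i,a}=\alpha^{a+1}(A'x')_{i-1}$, where $A'$ is the workload of size $n'$ with decay $\alpha^\ell$, and $(A'x')_0=0$.

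By (K1) and (K2), the parameters of $A'$ satisfy

$$
\kappa'\ge\kappa,\qquad h'\asymp\kappa^{3/2},\qquad\omega'\asymp\omega,\qquad L'\le\frac b{b'\ell}\,L\big(1+O(1/\kappa)\big)\le L+O(\sqrt k).
$$

Lemma 5 therefore gives a $b'$-banded form $Q'$ of cost at most $L+O(\sqrt k)$ for $A'$. The form $x\mapsto Q'(x')$ is $b$-banded. Its cost for $A_{\rm out}$ is larger by a factor of at most $n'\ell/n\le1+1/k$. Lemma 3 combines the two parts. $\square$

**Lemma 6 (Sensitivity of Offset Tracking).** *For every admissible $x$, the form of Definition 1 satisfies*

$$
Q(x)\le m\sum_iw_i+O(K\eta/b).
$$

*Proof.* Since $Q$ is convex, we may assume that the nonzero rows of $x$ are unit vectors. Each $W_u(a)$ is then zero or a unit vector. Let $g_u$ be the fraction of offsets at which $W_u$ vanishes, and let $G_i\in[0,m]$ be the sum of $g_u$ over group $i$. Put

$$
d_i=m(1-\|V_i\|^2),\qquad D=\sum_iw_id_i.
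$$

We have $Y_i=m-G_i-m\|V_i\|^2$ and $\|V_i\|\le1-G_i/m$. Hence

$$
Y_i\le d_i,\qquad d_i\ge G_i(2-G_i/m)\ge(2-1/m)\min\{G_i,1\}.\tag{7}
$$

**Step 1 (Offsets).** Let $\chi_u=\varphi_a$ if epoch $u$ has its participation at offset $a$. Let $\chi_u=0$ if it has none, or if $u=0$. Thus $\chi_u$ is the function $\phi_u$ for the indicator of the support of $x$. So $\chi_u-\chi_{u-1}$ is the centered indicator of $\{a:W_u(a)\ne0\}$. As $g_u$ is a multiple of $1/b$,

$$
|\chi_u-\chi_{u-1}|^2=g_u(1-g_u)\le\frac{b-1}b\,g_u.
$$

Put $X_i=\chi_{im}$. By (K7) and (7),

$$
|X_i-X_{i-1}|^2\le\min\Big\{\frac{b-1}b\,G_i,\frac14\Big\}\le c_md_i.
$$

Using (K7) again and then the cut condition,

$$
N(X)\le\sum_{i<i'}\nu_{ii'}\sum_{i<s\le i'}c_md_s\le c_mD.
$$

**Step 2 (Directions).** Suppose epoch $im$ contains the row $v$ at offset $a$. Then $\Phi_i=X_iv$, and $W_{im}$ equals $v$ on a fraction $1-a/b$ of the offsets. Therefore

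$$
|\Phi_i-X_iV_i|^2=\frac ab\Big(1-\frac ab\Big)\|v-V_i\|^2\le|W_{im}-V_i|^2\le d_i.
$$

For an empty epoch the left side is zero. Also, with $V_0=0$,

$$
|X_iV_i-X_{i'}V_{i'}|\le|X_i-X_{i'}|+\tfrac12\|V_i-V_{i'}\|.
$$

Minkowski's inequality now gives

$$
\sqrt{N(\Phi)}\le(\sqrt{c_m}+\delta)\sqrt D+\tfrac12\sqrt{N(V)}.
$$

**Step 3 (Combination).** By Cauchy–Schwarz and the choice of $\Gamma$,

$$
\frac{N(\Phi)}\Gamma\le\Big(1-\frac1{2m}\Big)D+\frac m8N(V).
$$

We also have $Q_1=m\sum_iw_i-D-\frac m8N(V)$, and $Q_3\le D/(2m)$ by (7). In the sum, the terms $D$ and $N(V)$ cancel. The terms with $H$ contribute $O(K\eta/b)$ by (K7), since $\Gamma\ge1/4$. $\square$

**Lemma 7 (Error of Offset Tracking).** *After adding the form from Lemma 4, the form of Definition 1 has cost for $A$ at most*

$$
L+\frac\Gamma{2K}\sum_{j=1}^{b-1}\operatorname{tr}\big(N+\eta\lambda_j^{3/2}I\big)^{-1}+O\big(m^2b\omega+K\eta/b\big).
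$$

*Proof.* We bound the variances of the three parts of (6) under $Q_1$, $Q_2$ and $Q_3$, respectively.

For the first part, let $D_w=\operatorname{diag}(w)$. Since $0\preceq N/8\preceq D_w/2$,

$$
(D_w-N/8)^{-1}\preceq D_w^{-1}+\tfrac14D_w^{-1}ND_w^{-1}.
$$

Consequently

$$
\operatorname{var}_{Q_1}(F_i)\le m\sum_{s\le i}\frac{\tau^{2(i-s)}}{w_s}+\frac m4N(y),\qquad y_s=\frac{\tau^{i-s}}{w_s}\mathbf 1_{1\le s\le i}.
$$

The sequence $y$ increases from $y_0=0$ up to index $i$, and $w_s\le1/y_s$ in this range. Expanding $y$ in step functions and using the cut condition gives

$$
\sqrt{N(y)}\le\sum_{s\le i}\frac{y_s-y_{s-1}}{\sqrt{y_s}}+y_i\sqrt{w_i}\le\frac3{\sqrt{w_i}}.
$$

Thus $\operatorname{var}_{Q_1}(F_i)$ has average at most $m\sum_sw_s+O(m\omega)$ over $i$. By convexity, the same holds for the first part of (6), for each fixed $\theta$.

For the second part, Parseval's identity and Cauchy–Schwarz give

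$$
\operatorname{var}_{Q_2}(\Phi_i(a))\le\Gamma\sum_j\big[(N+\eta\lambda_j^{3/2}I)^{-1}\big]_{ii}.
$$

The square of the third part is at most $mbY_i$, so its variance under $Q_3$ is at most $2m^2b/w_i$.

Combine these bounds with (5), Lemma 4, Lemma 6, and the estimate $m\sum_iw_i=L+O(m\omega)$ from (K2). $\square$

**Proof of Theorem 2 for $\kappa\ge b^2$.** Take $m=\lceil\sqrt\Lambda\rceil\le\kappa$. If $m$ does not divide $k$, pad to the next multiple of $m$ epochs and restrict the resulting form to the first $n$ steps. By (K1), this multiplies the claimed bound, which is $O(k)$, by $1+O(m/k)$. So we may assume that $m$ divides $k$. Put

$$
R=e^\Lambda,\qquad\vartheta=1-\frac1R,\qquad\gamma=\gamma(\vartheta)=\frac\Lambda\pi+O(1),\qquad\eta=\frac1{R\omega}.
$$

Let $\rho_t=r_t\vartheta^t$ be the damped square root coefficients (Choquette-Choo et al., 2024; Kalinin & Lampert, 2024). Let $\tilde\rho_t$ be the coefficients of $(1-z)(1-\vartheta z)^{-1/2}$. With $f_s=0$ for $s\le0$, define

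$$
N(f)=\frac1\gamma\sum_{i=1}^Kw_i\,(\tilde\rho*f)_i^2.
$$

**Step 1 ($N$ is a graph form).** The sequence $\rho$ is log-convex, hence convex, and decreases to zero. So $\tilde\rho_0=1$, and for $t\ge1$ the numbers $-\tilde\rho_t=\rho_{t-1}-\rho_t$ are nonnegative, nonincreasing and sum to one. Set $w_i=0$ for $i>K$. For $s\ge1$,

$$
\gamma N_{i-s,i}=\sum_{t\ge0}w_{i+t}\tilde\rho_t\tilde\rho_{t+s}\le w_i\Big(\tilde\rho_s+|\tilde\rho_s|\sum_{t\ge1}|\tilde\rho_t|\Big)=0.
$$

The row sums satisfy $\gamma(N\mathbf 1)_i=\sum_{t\ge0}\tilde\rho_tw_{i+t}\rho_{i+t-1}\ge0$, because $w_s\rho_{s-1}$ is nonincreasing. So $N$ has nonnegative edge weights $\nu_{ii'}=-N_{ii'}$ and $\nu_{0i}=(N\mathbf 1)_i$. The cut condition holds because

$$
N(\mathbf 1_{\ge s})=\frac1\gamma\sum_{i\ge s}w_i\rho_{i-s}^2\le w_s.
$$

Finally, $(\tilde\rho*f)_i^2\le2\sum_t|\tilde\rho_t|f_{i-t}^2$ and $w_i\le w_{i-t}$, so we may take $\delta=2/\sqrt\gamma\le2$. It follows that

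$$
\Gamma=\frac{b-1}{2b}+O(\Lambda^{-1/2}).
$$

**Step 2 (The trace).** Fix $\lambda=\lambda_j$ and put $\upsilon=1-\lambda^{3/4}/(2R)\in[\vartheta,1)$. As power series,

$$
f=\frac{(1-\vartheta z)^{1/2}}{1-\upsilon z}\,(\tilde\rho*f)+\frac{(1-\upsilon)z}{1-\upsilon z}\,f.
$$

On the unit circle, $|1-\vartheta z|\le|1-\upsilon z|+1/R$. By (K3), the coefficients of the first multiplier have squared norm at most

$$
\gamma(\upsilon)+\frac1{R(1-\upsilon)}=\gamma+O(\lambda^{-3/4}).
$$

Those of the second multiplier have squared norm at most $1-\upsilon$. Since $\sum_{s\le i}(\tilde\rho*f)_s^2\le\gamma N(f)/w_i$, inequality (5) gives

$$
\big[(N+\eta\lambda^{3/2}I)^{-1}\big]_{ii}\le\frac{\gamma^2+O(\gamma\lambda^{-3/4})}{w_i}+\omega\lambda^{-3/4}.
$$

**Step 3 (Combination).** Average over $i$ using (K2), and sum over $j$ using (K4). Since $K\eta/b=O(b\omega)$ and $m^2=O(\Lambda)$, Lemma 7 bounds the cost by

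$$
L+\frac\Gamma2(b-1)\omega\gamma^2+O(b\omega\Lambda)=L+\frac{(b-1)^2}{4\pi^2b}\,\omega\Lambda^2+O(b\omega\Lambda^{3/2}).
$$

Lemma 3 turns this form into a factorization. $\square$

**Proof of the upper bound in Theorem 3.** For $p<3b$, Lemma 5 suffices. Otherwise let $R=2^J$ be the largest power of two not exceeding $\min\{p/(3b),\kappa/b^2\}$. Take $m=1$, $\delta=2$ and

$$
N_r(f)=\frac1r\sum_{i=1}^kw_i(f_i-f_{i-r})^2,\qquad N=\frac12N_R+\frac1{2(J+1)}\sum_{s=0}^JN_{2^s},
$$

again with $f_s=0$ for $s\le0$. This is a sliding analogue of the binary tree mechanism (Dwork et al., 2010; Chan et al., 2011). Each $N_r$ is a graph form, hence so is $N$. Every term of $Q$ involves at most $R+2$ consecutive epochs, so $Q$ is $p$-banded.

Fix $i$, and let $\bar f_r$ be the average of $f_{i-r+1},\dots,f_i$. Then

$$
\bar f_r-\bar f_{2r}=\frac1{2r}\sum_{t=0}^{r-1}(f_{i-t}-f_{i-t-r}),
$$

and its square is at most $N_r(f)/(4w_i)$. Telescoping gives $(f_i-\bar f_R)^2\le(J+1)^2N(f)/(2w_i)$. Applying (K5) along each residue class modulo $R$, and then Cauchy–Schwarz, gives

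$$
\bar f_R^{\,2}\le\frac1R\sum_{t=0}^{R-1}f_{i-t}^2\le2\sqrt{\frac{2N(f)}{Rw_i}}\;\|f\|.
$$

Therefore, for every $\eta'>0$,

$$
\big[(N+\eta'I)^{-1}\big]_{ii}\le\frac{(J+1)^2}{w_i}+\frac3{\sqrt{Rw_i\eta'}}.
$$

Lemmas 3 and 7, with (K2) and (K4), now give

$$
\mathcal E_p^*\le L+O\big(b\omega\Lambda^2+b\sqrt{\omega/(R\eta)}+k\eta/b\big).
$$

For $\eta=(b^4\omega/(k^2R))^{1/3}$, the last two terms equal $(n\omega/R)^{1/3}\asymp\omega(h/R)^{1/3}$. By the choice of $R$, this is $O(\omega(hb/p)^{1/3}+b\omega)$. $\square$

**Proof of Corollary 2.** We have $\frac{\alpha-\beta}\alpha A_{\alpha,\beta}=A-\frac\beta\alpha A_{\beta,0}$. The factorization $A_{\beta,0}\cdot I$ has error at most $\sqrt{k/(1-\beta^2)}$. Applying Lemma 3 in both directions, the optimal errors of $\frac{\alpha-\beta}\alpha A_{\alpha,\beta}$ and $A$ differ by at most this amount.

It remains to apply Theorems 1 and 2. If $\log^2b\le\kappa\le b^2$, then $\Lambda=O(\sqrt\kappa)$, so both remainders are $O(\sqrt k)$. If $\kappa\ge b^2$, then $b\omega\Lambda^2\asymp\sqrt k\,e^{-\Lambda/2}\Lambda^2=O(\sqrt k)$. $\square$
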